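# A Weyl-type Threshold for Two-level Restricted Additive Schwarz Preconditioners based on MS-GFEM for Heterogeneous Helmholtz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-level restricted additive Schwarz (RAS) preconditioner of Ma, Alber, Scheichl and Zhang, whose coarse space comes from the multiscale spectral generalized finite element method (MS-GFEM). Its convergence theory requires subdomains of diameter $O(k^{-1})$, where $k$ is the wavenumber. We treat subdomains that are many wavelengths wide, and give the number of local eigenfunctions that suffices, including the leading constant.

To each subdomain we attach a Weyl number $\mathcal N_i$. It equals $k/\pi$ times the mean length (in 2D), or $k^2/(4\pi)$ times the mean area (in 3D), of a family of surrounding curves or surfaces, measured in the travel-time metric. We add a consistent least-squares term to the coarse problem; its weight may be exponentially small. For every $\varepsilon\in(0,1]$ and all large $k$, we prove that with $(1+\varepsilon)\mathcal N_i$ eigenfunctions per subdomain, the Richardson iteration and GMRES converge at the rate $\exp(-c\varepsilon^{3/2}k\delta)$, where $\delta$ is the oversampling width. We assume that the discrete stability constants and the inverse mesh size $1/h$ grow at most polynomially in $k$, that $\delta$ is a fixed fraction of the subdomain size, and that $k\delta$ and $1/(kh)$ exceed a power of $\log k$. The coefficients need some fractional $L^1$-smoothness in the oversampling rings, where they may jump.

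The leading constant cannot be lowered in general. On interior convex subdomains with nearly constant coefficients and a mesh that resolves plane waves, the eigenvalues obey a matching Weyl law. If such a subdomain carries fewer than $(1-\varepsilon)$ times the Weyl number of its non-overlapped part, the norm of the error propagation operator tends to infinity for every choice of local spaces.

**MSC Classes:** 65N30, 65N55, 65F10

## 1 Introduction

Finite element discretizations of high-frequency Helmholtz problems give large indefinite linear systems. Two-level domain decomposition methods solve them by combining independent subdomain solves with a global coarse solve. The coarse problem is the least parallel part of such a method, and its size decides whether the method is practical.

Several kinds of coarse space now have a wavenumber-explicit theory. Piecewise-polynomial spaces are analysed in [9, 10, 12]; they resolve the wavelength throughout the domain, and so have at least of order $k^d$ unknowns in dimension $d$. Edge multiscale spaces are analysed in [8] for subdomain diameters $H\ll k^{-1}$, and spectral spaces of GenEO type in [5]. Hu and Li [17] use eigenproblems on spaces of local Helmholtz solutions. Ma, Alber, Scheichl and Zhang [20] derive a preconditioner of this kind, with oversampling, from MS-GFEM [2, 19], following [23].

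The main result of [20] (Corollary 2.21 and Theorem 3.8 there) says that the Richardson iteration and GMRES converge at a rate $\Lambda$ proportional to $(kh)^{-1/2}\rho$, where $\rho$ is the eigenvalue tolerance. It assumes that $\rho$ is small compared with the global inf-sup constant and that $H\lesssim k^{-1}$. Parolin and Nataf [22] give a related bound with no condition on $H$, but they assume that the coarse problem is stable and do not estimate its size.

Two questions are left open. First, the condition $H\lesssim k^{-1}$ forces of order $k^d$ subdomains, whereas much larger subdomains are used in practice. Second, the experiments in [20] show an abrupt transition: below some number of local eigenfunctions the method is slow or fails, and slightly above it a few iterations suffice. The eigenvalue bounds in [20, Theorem 2.16] do not locate this transition. On subdomains of fixed size they become useful only beyond order $k^{d+1}$ eigenfunctions.

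In this paper we address both questions. For the equation $-\operatorname{div}(A\nabla u)-k^2V^2u=f$, consider the quantity
$$
c_d\,k^{d-1}\int_\Gamma V^{d-1}\Big(\frac{A\nu\cdot\nu}{\det A}\Big)^{1/2}dS,\qquad c_2=\frac1\pi,\quad c_3=\frac1{4\pi},
\tag{1.1}
$$
where $\Gamma$ is a surface with unit normal $\nu$. The Weyl number $\mathcal N_i$ of a subdomain is the mean of (1.1) over a family of polyhedral surfaces that separate it from the artificial boundary of its oversampling domain. For $d=2$ and $A=I$, this is two functions per local wavelength of the surrounding curve.

Our main result, Theorem 3.4, shows that for large $k$,
$$
n_i\ge(1+\varepsilon)\mathcal N_i\ \text{ eigenfunctions on each subdomain}\quad\Longrightarrow\quad \Lambda\le \exp(-c\,\varepsilon^{3/2}k\delta).
$$
It holds under Assumptions 2.2–2.4: polynomial stability, oversampling width $\delta$ proportional to the subdomain size, fractional $L^1$-smoothness of the coefficients in the oversampling rings, and a polylogarithmic separation of the scales $h\ll k^{-1}\ll\delta$. These scales include $h\sim k^{-1-a}$ and $H\sim k^{-b}$ for all $a>0$ and $0\le b<1$. For $A=I$, $V=1$ and a Cartesian decomposition of the unit square or cube, the coarse dimension is at most $4k/(\pi H)$ or $3k^2/(2\pi H)$, respectively. This is up to a factor close to one when $\varepsilon$ and the relative widths of overlap and oversampling are small. Theorem 4.3 and Corollary 4.4 give matching lower bounds on interior convex subdomains with nearly constant coefficients and a sufficiently fine mesh.

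We keep the local solves and the coarse space of [20], and change only the coarse test functions, by a term with weight $\mu$. The choice $\mu=0$ gives the Galerkin coarse solve, for which our rate is conditional on the stability of that solve (Remark 3.3).

Several ingredients come from earlier work. In homogeneous media, (1.1) is the familiar number of degrees of freedom of a radiated field [3, 13]. Related rank estimates for Green's functions are in [6], and a count growing linearly in $k$ is observed for Schwarz interface maps in 2D in [11]. We use exponential weights as in [1] and interior duality as in [21]. Multiplying determinant estimates over successive layers is an idea of Li and Wang [18]; it was applied to MS-GFEM for diffusion problems by Hauck, Ma and Peterseim [15] and in work of Jin cited there. The stabilization combines Galerkin/least-squares methods [14] with imaginary penalty parameters [7]. The moment calculation in Section 4 is known from scattering theory [4].

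The main new step is Theorem 2.6, which proves exponential decay directly beyond the Weyl number for the finite element eigenproblem with anisotropic, discontinuous coefficients. Its proof first counts the waves that cross a thin layer in either direction, and then halves this count by reciprocity.

Section 2 describes MS-GFEM and proves the eigenvalue estimate. Section 3 defines the preconditioner and proves its convergence. Section 4 contains the lower bounds and a comparison with published computations, and Section 5 concludes.

## 2 MS-GFEM for discrete Helmholtz problems on large subdomains

### 2.1 Problem setting and discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron, and let $k\ge1$. We consider
$$
-\operatorname{div}(A\nabla u)-k^2V^2u=f\ \text{ in }\Omega,\qquad A\nabla u\cdot\boldsymbol n-\mathrm ik\beta u=g\ \text{ on }\partial\Omega .
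$$
The coefficients are real and measurable, $A$ is symmetric, and
$$
0<a_{\min}I\le A\le a_{\max}I,\qquad 0<V_{\min}\le V\le V_{\max},\qquad 0\le\beta\le\beta_{\max}.
$$
For $D\subset\Omega$ set
$$
\begin{aligned}
\mathcal B_D(u,v)&=\int_D(A\nabla u\cdot\nabla\bar v-k^2V^2u\bar v)-\mathrm ik\int_{\partial D\cap\partial\Omega}\beta u\bar v,\\
\mathcal A_D(u,v)&=\int_D(A\nabla u\cdot\nabla\bar v+k^2V^2u\bar v),\qquad \|u\|_{\mathcal A,D}=\mathcal A_D(u,u)^{1/2}.
\end{aligned}
$$
We omit $D$ when $D=\Omega$. The trace inequality gives $|\mathcal B(u,v)|\le C_{\mathcal B}\|u\|_{\mathcal A}\|v\|_{\mathcal A}$ with $C_{\mathcal B}$ independent of $k$.

Let $U_h$ be the Lagrange finite element space of degree $p$ on a quasi-uniform simplicial mesh with largest element diameter $h\le k^{-1}$. Let $I_h$ be the nodal interpolant. The discrete problem is to find $u_h\in U_h$ with $\mathcal B(u_h,v)=\int_\Omega f\bar v+\int_{\partial\Omega}g\bar v$ for all $v\in U_h$. In the nodal basis we write it as $\mathbf B\mathbf u=\mathbf F$.

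Generic constants $C,c$, and those hidden in $\lesssim$ and $\sim$, depend only on $\Omega$, $p$, the mesh regularity, the coefficient bounds, and the constants $\xi$, $C_0$, $\alpha$ introduced below. We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of an operator $X$, continued by zeros.

**Lemma 2.1.** *Let $\vartheta$ be a real Lipschitz function, $K$ an element, and $v,w\in U_h$. Then*
$$
\|I_h(\vartheta v)\|_{\mathcal A,K}\lesssim\big(\|\vartheta\|_{L^\infty(K)}+k^{-1}\|\nabla\vartheta\|_{L^\infty(K)}\big)\|v\|_{\mathcal A,K},
\tag{2.1}
$$
$$
|\mathcal B_K(I_h(\vartheta v),w)-\mathcal B_K(v,I_h(\vartheta w))|\lesssim k^{-1}\|\nabla\vartheta\|_{L^\infty(K)}\|v\|_{\mathcal A,K}\|w\|_{\mathcal A,K}.
\tag{2.2}
$$
*If $\vartheta\ge0$ and $\mathcal B(v,I_h(\vartheta^2v))=0$, then*
$$
\int_\Omega\vartheta^2|\nabla v|^2\lesssim\sum_K\big(k^2\|\vartheta\|^2_{L^\infty(K)}+\|\nabla\vartheta\|^2_{L^\infty(K)}\big)\|v\|^2_{L^2(K)}.
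\tag{2.3}
$$

*Proof.* Fix $x_K\in K$ and put $r=I_h(\vartheta v)-\vartheta(x_K)v$ on $K$. Comparing nodal values gives $\|r\|_{L^2(K)}\lesssim h\|\nabla\vartheta\|_{L^\infty(K)}\|v\|_{L^2(K)}$. By inverse and inverse trace inequalities and $kh\le1$,
$$
\|r\|_{\mathcal A,K}\|w\|_{\mathcal A,K}+|\mathcal B_K(r,w)|+|\mathcal B_K(w,r)|\lesssim\|\nabla\vartheta\|_{L^\infty(K)}\|v\|_{L^2(K)}\|w\|_{\mathcal A,K}.
$$
This proves (2.1) and (2.2).

For (2.3), apply the same splitting to $\vartheta^2$, with $x_K$ a point where $\vartheta$ attains its maximum $\vartheta_K$ on $K$. Taking the real part of $\mathcal B(v,I_h(\vartheta^2v))=0$ gives
$$
\sum_K\vartheta_K^2\|v\|_{\mathcal A,K}^2\lesssim\sum_K\Big(k^2\vartheta_K^2\|v\|_{L^2(K)}^2+\vartheta_K\|\nabla\vartheta\|_{L^\infty(K)}\|v\|_{L^2(K)}\|v\|_{\mathcal A,K}\Big).
$$
Young's inequality finishes the proof. ∎

### 2.2 MS-GFEM and Weyl numbers

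For a union $D$ of elements, let $U_h(D)$ be the space of restrictions of $U_h$ to $D$. Let $U_{h,0}(D)$ consist of the functions in $U_h$ that vanish outside $D$. The discrete Helmholtz-harmonic space is
$$
\mathcal H(D)=\{u\in U_h(D):\ \mathcal B_D(u,w)=0\ \ \forall w\in U_{h,0}(D)\},
$$
with the norm $\|\cdot\|_{\mathcal A,D}$.

Let $\omega_i\subset\omega_i^*$, $i=1,\dots,N$, be subdomains and oversampling domains, all unions of elements. Each element lies in at most $\xi$ of the $\omega_i^*$. Let $\chi_i\ge0$ be Lipschitz functions that vanish outside $\omega_i$ and sum to one, and put
$$
P_iv=I_h(\chi_iv),\qquad \Theta=1+k^{-1}\max_i\|\nabla\chi_i\|_{L^\infty}.
$$
By (2.1), $\|P_iv\|_{\mathcal A}\lesssim\Theta\|v\|_{\mathcal A,\omega_i}$. The local eigenproblem is to find $\phi\in\mathcal H(\omega_i^*)$ with
$$
\mathcal A(P_i\phi,P_iv)=\lambda\,\mathcal A_{\omega_i^*}(\phi,v)\qquad\forall v\in\mathcal H(\omega_i^*).
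\tag{2.4}
$$
This is the version with the full energy norm on the right; see [17] and [20, Remark 2.9]. Its eigenvalues are $\lambda_{i,n}=s_n(P_i|_{\mathcal H(\omega_i^*)})^2$. Let $S_i$ be spanned by the first $n_i$ eigenfunctions, or by all of them if there are fewer. The coarse space is $S=\sum_iP_iS_i$, and we put $\lambda_{\max}=\max_i\lambda_{i,n_i+1}$.

The local solves use the impedance forms
$$
\mathcal B_i(u,v)=\mathcal B_{\omega_i^*}(u,v)-\mathrm ik\int_{\partial\omega_i^*\cap\Omega}Vu\bar v .
$$
Throughout, the global and local discrete problems are uniquely solvable. Thus there are $\kappa,\kappa_i\ge1$ such that, for all discrete $v$,
$$
\|v\|_{\mathcal A}\le\kappa\sup_{w\in U_h}\frac{|\mathcal B(v,w)|}{\|w\|_{\mathcal A}},\qquad
\|v\|_{\mathcal A,\omega_i^*}\le\kappa_i\sup_{w\in U_h(\omega_i^*)}\frac{|\mathcal B_i(v,w)|}{\|w\|_{\mathcal A,\omega_i^*}} .
$$

**Assumption 2.2.** There is a fixed $M$ such that $\kappa$, $\kappa_i$, $\Theta$ and $(kh)^{-1}$ are at most $k^M$.

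Polynomial stability is also assumed in [20]. The bound on $\Theta$ allows an overlap of a single layer of elements.

**Assumption 2.3.** For each $i$ there are $\delta_i>0$ and a 1-Lipschitz function $\ell_i:\mathbb R^d\to\mathbb R$ with $\ell_i\le0$ on $\omega_i$ and $\ell_i>\delta_i$ on $\Omega\setminus\overline{\omega_i^*}$. The ring $\Sigma_i=\{x\in\Omega:0<\ell_i(x)<\delta_i\}$ has the following properties, with fixed $C_0\ge1$ and $\alpha\in(0,1]$.

(i) $|\Sigma_i|\ge\delta_i^d/C_0$, and $\Sigma_i$ is covered by at most $C_0$ convex polytopes with disjoint interiors and diameter at most $C_0\delta_i$. On each of them, $\ell_i$ is affine with $|\nabla\ell_i|\ge1/C_0$.

(ii) For all $z\in\mathbb R^d$,
$$
\int_{\Sigma_i\cap(\Sigma_i-z)}\big(|A(x+z)-A(x)|+|V(x+z)-V(x)|\big)\,dx\le C_0\,\delta_i^{d}\,(|z|/\delta_i)^{\alpha}.
$$

The standard example is a convex polytope $\omega_i=\bigcap_F\{\nu_F\cdot x<b_F\}$ with unit normals $\nu_F$. Here one takes $\ell_i=\max_F(\nu_F\cdot x-b_F)$, and $\delta_i$ is a fixed fraction of the diameter. For a box touching the boundary of a box $\Omega$, the faces on $\partial\Omega$ are left out. Condition (ii) holds for piecewise Hölder coefficients with finitely many Lipschitz interfaces. It asks nothing outside the ring.

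**Assumption 2.4.** With $q=64/\alpha$, we have $kh\le(\log k)^{-q}$ and $k\delta_i\ge(\log k)^q$.

We have not tried to optimize $q$.

**Definition 2.5.** Let $\sigma(x,\zeta)=V(x)^{d-1}\big(A(x)\zeta\cdot\zeta/\det A(x)\big)^{1/2}$ and $c_d=(2\pi)^{1-d}|\mathbb B^{d-1}|$, where $\mathbb B^{d-1}$ is the unit ball of $\mathbb R^{d-1}$. The *Weyl number* of the $i$-th subdomain is
$$
\mathcal N_i=\frac{c_d\,k^{d-1}}{\delta_i}\int_{\Sigma_i}\sigma(x,\nabla\ell_i)\,dx .
$$

By the coarea formula, $\mathcal N_i$ is the mean of (1.1) over the surfaces $\Omega\cap\{\ell_i=s\}$, $0<s<\delta_i$. The integral in (1.1) is the area in the travel-time metric $V^2A^{-1}$. Assumption 2.3(i) gives $\mathcal N_i\sim(k\delta_i)^{d-1}$. The function $\ell_i$ is used only in the analysis, so it may be chosen to make $\mathcal N_i$ small.

### 2.3 Decay of the local eigenvalues

**Theorem 2.6.** *Let Assumptions 2.2–2.4 hold. There is $c_*>0$ with the following property. For every $\varepsilon\in(0,1]$ there is $k_0$ such that, for $k\ge k_0$ and every $i$,*
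$$
\lambda_{i,n}^{1/2}\le e^{-3\gamma k\delta_i}\quad\text{for all }n\ge(1+\varepsilon)\mathcal N_i,\qquad\text{where }\gamma=c_*\varepsilon^{3/2}.
$$
*Here $c_*$ is a generic constant, and $k_0$ depends in addition on $\varepsilon$ and $M$.*

The proof concerns one subdomain at a time, so we drop the index $i$. We also rescale $x$ and $\ell$ by the factor $k$. This multiplies $\mathcal A$ and $\mathcal B$ by the same number, and it leaves $\kappa$, $C_{\mathcal B}$, $\Theta$, $\lambda_n$ and $\mathcal N$ unchanged. The new problem has wavenumber one, mesh size $\hat h=kh$ and ring width $R=k\delta$. The letter $k$ still denotes the original wavenumber.

Put $m=\lfloor R/(2\log^2k)\rfloor$ and $T=R/(2m)$. For large $k$, Assumption 2.4 gives
$$
\log^2k\le T\le2\log^2k,\qquad \hat h\le T^{-3},\qquad R\ge R^\alpha\ge T^{31}.
\tag{2.5}
$$
Fix $\tau\in(0,1]$, and let $k$ be so large that $T\ge\max\{10,1/\tau\}$. Generic constants do not depend on $\tau$. We cut the ring into the layers
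$$
\Sigma^j=\{x\in\Omega:|\ell-t_j|<T\},\qquad t_j=(2j-1)T,\quad j=1,\dots,m.
$$

Next we fill the layers with boxes. Given a polytope $\Pi$ from Assumption 2.3(i) and an index $j$, choose Cartesian coordinates $(x',t)$ in which $\ell=t_j+gt$ on $\Pi$, where $g=|\nabla\ell|\in[1/C_0,1]$. Tile the slab $|t|<T/g$ by translates of
$$
(-L/2,L/2)^{d-1}\times(-T/g,T/g),\qquad L=T^5,
$$
and keep the boxes contained in $\Pi\cap\Omega$. The kept boxes are disjoint subsets of $\Sigma$. On a given box $Q$ we use coordinates centred in $Q$.

Let $A_Q,V_Q$ be the means of $A,V$ over $Q$. We call a kept box *good* if
$$
o_Q:=\int_Q\big(|A-A_Q|+|V-V_Q|\big)\le T^{-9}.
$$
Finally, let $Q^\circ=Q\cap\{|x'|_\infty<L/2-3T^3\}$ and $Z=\Sigma\setminus\bigcup_{Q\text{ good}}Q^\circ$.

**Lemma 2.7.** $|Z|\lesssim R^dT^{-2}$.

*Proof.* Up to a null set, a point of $\Sigma\cap\Pi$ outside the kept boxes lies within distance $CT^5$ of $\partial\Pi\cup\partial\Omega$. The polytope $\Pi$ is convex with diameter $\lesssim R$, and $\partial\Omega$ lies in a fixed number of hyperplanes. Hence these points have total volume $\lesssim T^5R^{d-1}$.

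Next, $|Q|\,o_Q\le\int_Q\int_Q(|A(x)-A(y)|+|V(x)-V(y)|)\,dx\,dy$. Summing over $Q$ and using Assumption 2.3(ii) for $|z|\lesssim T^5$ gives
$$
\sum_Q|Q|\,o_Q\lesssim T^{5d}R^d(T^5/R)^\alpha\le T^{20}R^{d-\alpha}.
$$
So the boxes that are not good have total volume $\lesssim T^{29}R^{d-\alpha}$. Lastly, $|Q\setminus Q^\circ|\lesssim T^{-2}|Q|$. The claim follows from (2.5). ∎

We call $u\in U_h$ *$j$-harmonic* if $\mathcal B(u,w)=0$ for all $w\in U_h$ supported in $\{|\ell-t_j|\le T-4\}$. On $\Sigma^j$ we use the weight and the weighted norms
$$
\psi=e^{-\tau|\ell-t_j|},\qquad W_D(u)^2=\int_D\psi^2(|\nabla u|^2+|u|^2).
$$
The weight varies by a bounded factor on sets of bounded diameter.

For a good box $Q$, choose a smooth cutoff $\zeta_Q(x',t)=\zeta_1(x')\zeta_2(t)$ with values in $[0,1]$ and bounded first and second derivatives, such that:

- $\zeta_1=1$ for $|x'|_\infty\le L/2-2T^3$, $\zeta_1=0$ for $|x'|_\infty\ge L/2-T^3$, and $|\nabla\zeta_1|\lesssim T^{-3}$;
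- $\zeta_2=1$ for $|gt|\le T-6$, and $\zeta_2=0$ for $|gt|\ge T-5$.

The support of $\zeta_Q$ has distance at least $5$ from $\partial Q$.

**Lemma 2.8.** *For each good box $Q\subset\Sigma^j$ there is a space $Y_Q\subset L^2(Q)$ with*
$$
\dim Y_Q\le\Big(1+C\tau^2+\frac CT\Big)\frac{c_d}{T}\int_Q\sigma(x,\nabla\ell)\,dx,
\tag{2.6}
$$
*such that every $j$-harmonic $u$ with $\psi^2\zeta_Qu\perp Y_Q$ satisfies*
$$
\|\psi\zeta_Qu\|_{L^2(Q)}\lesssim T^{-1}W_Q(u)+T^2e^{-\tau T}\|u\|_{\mathcal A,Q}.
\tag{2.7}
$$

*Proof. Step 1: the slow modes.* In the coordinates $(x',t)$, write
$$
A_Q=\begin{pmatrix}\hat A&b\\ b^{\top}&a\end{pmatrix},\qquad A'=\hat A-bb^\top/a,\qquad\text{so that }\det A'=\det A_Q/a .
$$
Let $\mathcal L=-\operatorname{div}A_Q\nabla-V_Q^2$. For $\eta\in(2\pi/L)\mathbb Z^{d-1}$ put $\varphi_\eta=e^{\mathrm i\eta\cdot(x'-tb/a)}$. Then
$$
\mathcal L(y(t)\varphi_\eta)=a(-y''+z_\eta^2y)\varphi_\eta,\qquad z_\eta^2=(A'\eta\cdot\eta-V_Q^2)/a\in\mathbb R .
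$$
Call $\eta$ *slow* if $z_\eta^2\le\tau^2g^2$. Let $Y_Q$ be spanned by the functions $y\varphi_\eta$ with $\eta$ slow and $y''=z_\eta^2y$.

The slow $\eta$ are the lattice points in the ellipsoid $A'\eta\cdot\eta\le V_Q^2+a\tau^2g^2$. Their number is therefore at most
$$
(1+C\tau^2+C/L)\,c_d\,L^{d-1}V_Q^{d-1}(a/\det A_Q)^{1/2}.
$$
We have $L^{d-1}=g|Q|/(2T)$ and $g^2a=A_Q\nabla\ell\cdot\nabla\ell$. Since $\sigma$ is a Lipschitz function of $(A,V)$,
$$
L^{d-1}V_Q^{d-1}(a/\det A_Q)^{1/2}\le\frac1{2T}\Big(\int_Q\sigma(x,\nabla\ell)+Co_Q\Big).
$$
Each slow $\eta$ contributes two dimensions, and (2.6) follows.

*Step 2: a weighted dual solution.* Let $F\in L^2(Q)$ be orthogonal to $Y_Q$, and expand $F=\sum_\eta F_\eta(t)\varphi_\eta$. We solve $a(-w_\eta''+z_\eta^2w_\eta)=F_\eta$ on $|t|<T/g$. On $Q$ we have $\psi=e^{-\tau g|t|}$.

If $\eta$ is not slow, then $z_\eta>\tau g\gtrsim1/T$, and we take
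$$
w_\eta(t)=\frac1{2az_\eta}\int e^{-z_\eta|t-t'|}F_\eta(t')\,dt'.
$$
Here $e^{-z_\eta|t-t'|}\le\psi(t)/\psi(t')$.

If $\eta$ is slow, let $h_\eta(s)=\sinh(z_\eta s)/z_\eta$, read as $s$ when $z_\eta=0$. We take
$$
w_\eta(t)=-\frac1a\int_t^{T/g}h_\eta(t'-t)F_\eta(t')\,dt'=\frac1a\int_{-T/g}^{t}h_\eta(t'-t)F_\eta(t')\,dt' .
$$
The two expressions agree because $F\perp Y_Q$. Use the first for $t\ge0$ and the second for $t<0$. In either case $|t'-t|=|t'|-|t|$, so
$$
|h_\eta(t'-t)|\le|t'-t|\,e^{\tau g|t'-t|}\lesssim T\,\psi(t)/\psi(t').
$$

Thus, for every $\eta$, $|w_\eta(t)|/\psi(t)\lesssim T\int|F_\eta|/\psi$. By the Cauchy–Schwarz inequality and Parseval's identity, $w=\sum_\eta w_\eta\varphi_\eta$ solves $\mathcal Lw=F$ in $Q$ and satisfies $\|w/\psi\|_{L^2(Q)}\lesssim T^2\|F/\psi\|_{L^2(Q)}$.

Cover $\operatorname{supp}\zeta_Q$ by the unit cubes of a grid. Their concentric doubles lie in $Q$. Interior regularity for the constant-coefficient operator $\mathcal L$ on these cubes gives
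$$
[w]^2:=\int_{\operatorname{supp}\zeta_Q}\psi^{-2}(|w|^2+|\nabla w|^2+|\nabla^2w|^2)\lesssim T^4\|F/\psi\|^2_{L^2(Q)}.
\tag{2.8}
$$

*Step 3: duality.* Write $\zeta=\zeta_Q$ and take $F=\psi^2\zeta u$. Let $\widetilde{\mathcal B}$ be the form of $\mathcal L$. Since $u$ is $j$-harmonic, $\mathcal B(u,I_h(\zeta w))=0$. Therefore
$$
\begin{aligned}
\|\psi\zeta u\|_{L^2}^2=\widetilde{\mathcal B}(\zeta u,w)={}&\int_QA_Q\nabla\zeta\cdot(u\nabla\bar w-\bar w\nabla u)\\
&+(\widetilde{\mathcal B}-\mathcal B)(u,\zeta w)+\mathcal B(u,\zeta w-I_h(\zeta w)).
\end{aligned}
$$
All test functions here are supported inside $Q$, so no boundary terms occur. We bound the three terms in turn.

We have $|\nabla\zeta|\lesssim T^{-3}$ except where $|gt|\ge T-6$, and there $\psi\lesssim e^{-\tau T}$. So the first term is $\lesssim(T^{-3}W_Q(u)+e^{-\tau T}\|u\|_{\mathcal A,Q})[w]$.

Since the coefficients are bounded, $\|A-A_Q\|_{L^3(Q)}+\|V-V_Q\|_{L^3(Q)}\lesssim o_Q^{1/3}\le T^{-3}$. On each unit cube, apply Hölder's inequality with exponents $3,2,6$ and the embedding $H^1\subset L^6$. This bounds the second term by $CT^{-3}W_Q(u)[w]$.

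The interpolation estimate in $H^2$ bounds the third term by $C\hat h\,W_Q(u)[w]$, and $\hat h\le T^{-3}$.

By (2.8), $[w]\lesssim T^2\|\psi\zeta u\|_{L^2}$. This gives (2.7). ∎

**Lemma 2.9.** *For large $k$ there are integers $\nu_1,\dots,\nu_m$ with*
$$
\frac1m\sum_{j=1}^m\nu_j\le2\Big(1+C\tau^2+\frac CT\Big)\mathcal N,
\tag{2.9}
$$
*and, for each $j$, a set of $\nu_j$ linear functionals on $U_h$, such that every $j$-harmonic $u$ annihilated by these functionals satisfies*
$$
\|u\|_{\mathcal A,\Omega\cap\{|\ell-t_j|\le2\}}\lesssim T^2e^{-\tau T}\|u\|_{\mathcal A}.
\tag{2.10}
$$

*Proof.* Let $\Sigma^j_0=\{x\in\Omega:|\ell-t_j|<T-6\}$. Let $Z^j$ be the set of points of $\Sigma_0^j$ at which none of the cutoffs $\zeta_Q$ equals one.

Let $r\in(0,1]$ be a constant to be chosen. By uniform refinement of a fixed triangulation, divide the rescaled domain into auxiliary simplices $\Delta$ of diameter at most $r$ and volume at least $cr^d$.

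A simplex $\Delta$ that contains a point $x\in Z^j$ lies in $\{|\ell-t_j|<T-5\}$. It cannot meet $Q^\circ$ for a good box $Q$, since otherwise $x\in Q$ and $\zeta_Q(x)=1$. So it lies in $Z\cap\Sigma^j$.

We impose the conditions
$$
\psi^2\zeta_Qu\perp Y_Q\ \text{ for all good }Q\subset\Sigma^j,\qquad\int_\Delta u=0\ \text{ for all }\Delta\text{ meeting }Z^j,
$$
and let $\nu_j$ be their number. By (2.6), Lemma 2.7 and $R=2mT$,
$$
\sum_j\nu_j\le2m\Big(1+C\tau^2+\frac CT\Big)\mathcal N+Cr^{-d}mR^{d-1}T^{-1}.
$$
Since $\mathcal N\sim R^{d-1}$, this is (2.9) once $r$ is fixed.

Let $u$ be $j$-harmonic and satisfy the conditions, and put $W=W_{\Sigma^j}(u)$. Lemma 2.8 and the Poincaré inequality on the convex sets $\Delta$ give
$$
\int_{\Sigma_0^j}\psi^2|u|^2\le C(T^{-2}+r^2)W^2+CT^4e^{-2\tau T}\|u\|_{\mathcal A}^2 .
$$

Now apply (2.3) with $\vartheta=\psi\zeta_0$. Here $\zeta_0$ is a piecewise linear function of $|\ell-t_j|$ that equals one up to $T-6$ and vanishes beyond $T-5$. As $\psi\lesssim e^{-\tau T}$ on $\Sigma^j\setminus\Sigma^j_0$, we obtain
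$$
W^2\le C\int_{\Sigma_0^j}\psi^2|u|^2+Ce^{-2\tau T}\|u\|_{\mathcal A}^2 .
$$
The constants in the last two displays do not depend on $r$. For a small fixed $r$ and large $k$, the term with $W^2$ can be absorbed, and $W\lesssim T^2e^{-\tau T}\|u\|_{\mathcal A}$. This implies (2.10). ∎

The factor $2$ in (2.9) counts waves travelling in both directions. We now remove it. Let $D_j$ be the union of the elements contained in $\{\ell\le2jT\}$, so that $\omega\subset D_0\subset\dots\subset D_m\subset\omega^*$. Let $\mathcal R_j:\mathcal H(D_j)\to\mathcal H(D_{j-1})$ be the restriction map. Clearly $\|\mathcal R_j\|\le1$.

**Lemma 2.10.** $s_{\lfloor\nu_j/2\rfloor+1}(\mathcal R_j)\lesssim\kappa^2T^2e^{-\tau T}$.

*Proof.* Let $U_h'$ be the space of linear functionals on $U_h$, with the dual norm. Define $\mathcal G:U_h'\to U_h$ by $\mathcal B(\mathcal Gf,\bar w)=f(w)$ for all $w\in U_h$. Then $\|\mathcal G\|\le\kappa$. The bilinear form $\mathcal B(u,\bar w)$ is symmetric, so $f_1(\mathcal Gf_2)=f_2(\mathcal Gf_1)$.

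Let $F^+$ consist of the functionals that vanish on all $w$ supported in $\{\ell\le t_j+T-4\}$. Let $F^-$ consist of those that vanish on all $w$ supported in $\{\ell\ge t_j-T+4\}$. Choose orthonormal bases $(f^-_a)$ of $F^-$ and $(f^+_b)$ of $F^+$, and put $\mathbf C_{ab}=f_a^-(\mathcal Gf_b^+)$. If $f^-$ and $f^+$ have coefficient vectors $x$ and $y$, symmetry gives
$$
|\mathbf Cy|=\sup_{f\in F^-,\,\|f\|\le1}|f(\mathcal Gf^+)|,\qquad|\mathbf C^\top x|=\sup_{f\in F^+,\,\|f\|\le1}|f(\mathcal Gf^-)|.
\tag{2.11}
$$

*Step 1: singular values of $\mathbf C$.* The function $u=\mathcal G(f^-+f^+)$ is $j$-harmonic, and $\|u\|_{\mathcal A}\le\kappa(|x|+|y|)$. For $(x,y)$ in a subspace of codimension at most $\nu_j$, it satisfies (2.10).

Let $\vartheta$ be the piecewise linear function of $\ell$ that equals one for $\ell\le t_j-1$ and vanishes for $\ell\ge t_j+1$. For every $w\in U_h$, the space $F^+$ annihilates $I_h(\vartheta w)$, and $F^-$ annihilates $w-I_h(\vartheta w)$. Hence $\mathcal B(u,I_h(\vartheta\bar w))=f^-(w)$.

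Put $u^-=I_h(\vartheta u)$. By (2.2) and (2.10),
$$
\mathcal B(u^-,\bar w)=f^-(w)+\varrho(w),\qquad\|\varrho\|\lesssim\kappa T^2e^{-\tau T}(|x|+|y|).
$$
Consequently,
$$
\mathcal Gf^-=u^--\mathcal G\varrho,\qquad\mathcal Gf^+=(u-u^-)+\mathcal G\varrho .
$$
Since $F^+$ annihilates $u^-$ and $F^-$ annihilates $u-u^-$, (2.11) gives $|\mathbf C^\top x|+|\mathbf Cy|\le2\kappa\|\varrho\|$.

By the min-max principle, the $(\nu_j+1)$-th singular value of $\operatorname{diag}(\mathbf C^\top,\mathbf C)$ is $\lesssim\kappa^2T^2e^{-\tau T}$. The singular values of this matrix are those of $\mathbf C$, each listed twice. So the same bound holds for $s_{\lfloor\nu_j/2\rfloor+1}(\mathbf C)$.

*Step 2: comparison with $\mathcal R_j$.* Let $v\in\mathcal H(D_j)$. Put $\tilde v=I_h(\vartheta_1v)\in U_{h,0}(D_j)$, where $\vartheta_1$ is the piecewise linear function of $\ell$ that equals one for $\ell\le t_j+T-3$ and vanishes for $\ell\ge t_j+T-2$.

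The functional $f^+(w)=\mathcal B(\tilde v,\bar w)$ lies in $F^+$, depends linearly on $v$, and satisfies $\mathcal Gf^+=\tilde v$. By (2.1), $\|f^+\|\lesssim\|v\|_{\mathcal A,D_j}$. The functional $w\mapsto\mathcal A_{D_{j-1}}(w,v)$ lies in $F^-$ and has norm at most $\|v\|_{\mathcal A,D_{j-1}}$.

As $\tilde v=v$ on $D_{j-1}$, (2.11) gives $\|v\|_{\mathcal A,D_{j-1}}\le|\mathbf Cy|$. The min-max principle then yields $s_l(\mathcal R_j)\lesssim s_l(\mathbf C)$ for all $l$. ∎

*Proof of Theorem 2.6.* Choose $\tau=c\sqrt\varepsilon$ with $c$ so small that $C\tau^2\le\varepsilon/4$ in (2.9). For large $k$ we then have
$$
\bar n:=\frac1m\sum_j\lfloor\nu_j/2\rfloor\le(1+\varepsilon/2)\mathcal N .
$$
Since $\kappa\le k^M$ and $T\ge\log^2k$, Lemma 2.10 gives $s_l(\mathcal R_j)\le e^{-\tau T/2}$ for $l>\lfloor\nu_j/2\rfloor$ and large $k$. All other singular values are at most one.

Horn's inequality $\prod_{l\le n}s_l(XY)\le\prod_{l\le n}s_l(X)s_l(Y)$ [16, Theorem 3.3.4] now gives
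$$
s_n(\mathcal R_1\cdots\mathcal R_m)^n\le\prod_{j=1}^m\prod_{l=1}^ns_l(\mathcal R_j)\le\exp\Big(-\frac{\tau T}2\,m(n-\bar n)\Big).
$$
If $n\ge(1+\varepsilon)\mathcal N$, then $1-\bar n/n\ge\varepsilon/4$. Also $mT=R/2$.

The operator $P$ factors into the restriction to $D_m$, the product $\mathcal R_1\cdots\mathcal R_m$, and a map of norm $\lesssim\Theta$. Hence
$$
\lambda_n^{1/2}\lesssim\Theta\,e^{-\tau\varepsilon R/16}.
$$
Since $\Theta\le k^M$ and $R\ge(\log k)^{64}$, the prefactor is absorbed by halving the exponent when $k$ is large. ∎

**Remark 2.11.** If the coefficients are only measurable in the ring, we can discard all boxes. The right-hand side of (2.9) then becomes $CTR^{d-1}$. With $\tau=1$, the same proof gives the estimate of Theorem 2.6, with a fixed $\gamma>0$, for $n\ge C(k\delta_i)^{d-1}\log^2k$. Assumption 2.3(ii) is needed only to remove the logarithm and obtain the leading constant.

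## 3 Stabilized two-level RAS methods

### 3.1 Iterative MS-GFEM with a stabilized coarse solve

Let $E_i:U_h(\omega_i^*)\to U_h$ be the nodewise extension by zero. As in [20], define $\pi_i:U_h\to U_h(\omega_i^*)$ by
$$
\mathcal B_i(\pi_iv,w)=\mathcal B(v,E_iw)\qquad\forall w\in U_h(\omega_i^*).
$$
The one-level operator is $\mathcal P=\sum_iP_i\pi_i$. Testing with $w\in U_{h,0}(\omega_i^*)$ and using $\sum_iP_iv=v$, we see that
$$
v-\pi_iv\in\mathcal H(\omega_i^*),\qquad v-\mathcal Pv=\sum_iP_i(v-\pi_iv).
\tag{3.1}
$$

Let $C_{\rm loc}$ be the smallest constant such that $\sum_i\|v-\pi_iv\|^2_{\mathcal A,\omega_i^*}\le C_{\rm loc}^2\|v\|_{\mathcal A}^2$ for all $v\in U_h$. A good bound is given in [20, Lemma 2.13], but a crude one is enough here. An inverse inequality gives $\|E_iw\|_{\mathcal A}\lesssim(kh)^{-1}\|w\|_{\mathcal A,\omega_i^*}$, and $N\lesssim h^{-d}$. Therefore
$$
C_{\rm loc}\lesssim h^{-d/2}(kh)^{-1}\max_i\kappa_i .
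\tag{3.2}
$$

In [20], the condition $H\lesssim k^{-1}$ serves to prove stability of the Galerkin coarse problem. We obtain stability from a residual term instead. Define $\mathcal D_i:U_h\to U_{h,0}(\omega_i)$ by
$$
\mathcal A(\mathcal D_iu,w)=\mathcal B(u,w)\qquad\forall w\in U_{h,0}(\omega_i).
$$
For $\mu\in[0,1]$ set
$$
\mathcal B_\mu(u,v)=\mathcal B(u,v)-\mathrm i\mu\sum_i\mathcal A(\mathcal D_iu,\mathcal D_iv)=\mathcal B\Big(u,\ v+\mathrm i\mu\sum_i\mathcal D_iv\Big).
$$
The coarse projection $\pi^S_\mu:U_h\to S$ is defined by $\mathcal B_\mu(w-\pi^S_\mu w,v)=0$ for all $v\in S$. It is a Petrov–Galerkin projection, so it can be computed from the residual of $w$.

**Lemma 3.1.** *For $0<\mu\le1$ the projection $\pi^S_\mu$ exists, and*
$$
\|w-\pi^S_\mu w\|_{\mathcal A}\lesssim\mu^{-1}\Theta^2\kappa\,\inf_{s\in S}\|w-s\|_{\mathcal A}.
$$

*Proof.* Put $|u|_*^2=\sum_i\|\mathcal D_iu\|_{\mathcal A}^2$. From $|u|_*^2=\mathcal B(u,\sum_i\mathcal D_iu)$ we get
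$$
|u|_*\le\sqrt\xi\,C_{\mathcal B}\|u\|_{\mathcal A}.
\tag{3.3}
$$
From $\mathcal B(u,v)=\sum_i\mathcal A(\mathcal D_iu,P_iv)$ we get
$$
|\mathcal B(u,v)|\lesssim\Theta|u|_*\|v\|_{\mathcal A},\qquad\text{and hence}\qquad\|u\|_{\mathcal A}\lesssim\kappa\Theta|u|_* .
\tag{3.4}
$$
Since $\beta\ge0$, we have $-\operatorname{Im}\mathcal B_\mu(u,u)\ge\mu|u|_*^2$. So the coarse problem is injective, and therefore uniquely solvable.

For $e=w-\pi^S_\mu w$ and any $s\in S$, (3.3) and (3.4) give
$$
\mu|e|_*^2\le|\mathcal B_\mu(e,e)|=|\mathcal B_\mu(e,w-s)|\lesssim\Theta|e|_*\|w-s\|_{\mathcal A}.
$$
The second inequality in (3.4) finishes the proof. ∎

The iteration is
$$
u^{j+1}=u^j+G_\mu(u_h-u^j),\qquad G_\mu=\mathcal P+\pi^S_\mu(I-\mathcal P).
\tag{3.5}
$$
Its contraction factor is $\Lambda_\mu=\|I-G_\mu\|$, the operator norm being taken with respect to $\|\cdot\|_{\mathcal A}$. The next estimate uses none of Assumptions 2.2–2.4. In particular, it needs no condition on the subdomain size or on the eigenvalue tolerance.

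**Proposition 3.2.** *For $0<\mu\le1$, we have $\Lambda_\mu\lesssim\mu^{-1}\Theta^2\kappa\,C_{\rm loc}\,\lambda_{\max}^{1/2}$.*

*Proof.* Let $v\in U_h$ and $\phi_i=v-\pi_iv$. Let $\varphi_i$ be the orthogonal projection of $\phi_i$ onto $S_i$ in $\mathcal H(\omega_i^*)$. By (2.4), $\|P_i(\phi_i-\varphi_i)\|_{\mathcal A}\le\lambda_{\max}^{1/2}\|\phi_i\|_{\mathcal A,\omega_i^*}$. Together with (3.1), this gives
$$
\inf_{s\in S}\|v-\mathcal Pv-s\|_{\mathcal A}\le\sqrt\xi\,\lambda_{\max}^{1/2}C_{\rm loc}\|v\|_{\mathcal A}.
\tag{3.6}
$$
Since $I-G_\mu=(I-\pi^S_\mu)(I-\mathcal P)$, the claim follows from Lemma 3.1. ∎

**Remark 3.3.** Suppose that the Galerkin projection $\pi_0^S$ exists.

(a) By (3.6), $\Lambda_0\lesssim\|I-\pi_0^S\|\,C_{\rm loc}\lambda_{\max}^{1/2}$. So Theorem 3.4 below also holds for $\mu=0$, provided that $\|I-\pi^S_0\|\le e^{\gamma k\delta}$. We do not prove this last bound.

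(b) If $2\xi C_{\mathcal B}^2\kappa\|\pi_0^S\|\,\mu\le1$, then $\Lambda_\mu\le2\Lambda_0$. Thus a small weight preserves, up to a factor $2$, every bound on the Galerkin contraction factor, including that for $H\lesssim k^{-1}$.

To see this, let $e_\mu=w-\pi^S_\mu w$ and $s=e_\mu-e_0\in S$. For $v\in S$ we have $\mathcal B(s,v)=\mathrm i\mu\sum_i\mathcal A(\mathcal D_ie_\mu,\mathcal D_iv)$. By (3.3), this functional on $S$ has norm at most $\mu\xi C_{\mathcal B}^2\|e_\mu\|_{\mathcal A}$. Extend it to $U_h$ with the same norm, and let $y$ solve the fine problem with this right-hand side. Then $s=\pi_0^Sy$, so $\|s\|_{\mathcal A}\le\frac12\|e_\mu\|_{\mathcal A}$. Hence $\|e_\mu\|_{\mathcal A}\le2\|e_0\|_{\mathcal A}$.

### 3.2 Two-level RAS preconditioner

Let $\mathbf E_i$, $\boldsymbol\chi_i$ and $\mathbf B_i$ be the matrices of $E_i$, $P_i$ and $\mathcal B_i$, and let the columns of $\mathbf E_0$ represent a basis of $S$. Let $\mathbf R_i$ be the restriction to the nodes of $U_{h,0}(\omega_i)$, and let $\mathbf A_i$ be the matrix of $\mathcal A$ on that space. Put
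$$
\mathbf M_1^{-1}=\sum_i\boldsymbol\chi_i\mathbf B_i^{-1}\mathbf E_i^\top,\qquad\mathbf Z=\mathbf E_0+\mathrm i\mu\sum_i\mathbf R_i^\top\mathbf A_i^{-1}\mathbf R_i\mathbf B\mathbf E_0 .
$$
Then $G_\mu$ has the matrix $\mathbf M^{-1}\mathbf B$, where
$$
\mathbf M^{-1}=\mathbf M_1^{-1}+\mathbf E_0(\mathbf Z^*\mathbf B\mathbf E_0)^{-1}\mathbf Z^*(\mathbf I-\mathbf B\mathbf M_1^{-1}).
\tag{3.7}
$$

Thus (3.5) is the Richardson iteration for a hybrid RAS preconditioner. If the basis is chosen among the functions $P_i\phi$, each column of $\mathbf Z$ is supported in one subdomain and its neighbours. It is computed once, by positive definite local solves. The coarse matrix has size $\dim S$ and remains block sparse.

### 3.3 Convergence of preconditioned GMRES

We identify finite element functions with their coefficient vectors, and put $\delta=\min_i\delta_i$.

**Theorem 3.4.** *Let Assumptions 2.2–2.4 hold, let $\varepsilon\in(0,1]$, and let $\gamma=c_*\varepsilon^{3/2}$ be as in Theorem 2.6. There is $k_0$, depending only on $\varepsilon$, $M$ and the generic constants, such that the following holds for $k\ge k_0$. If*
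$$
n_i\ge(1+\varepsilon)\mathcal N_i\quad\text{for all }i,\qquad e^{-\gamma k\delta}\le\mu\le1,
$$
*then $\Lambda_\mu\le e^{-\gamma k\delta}$. In particular, the iterates (3.5) satisfy*
$$
\|u_h-u^j\|_{\mathcal A}\le e^{-j\gamma k\delta}\|u_h-u^0\|_{\mathcal A}.
$$
*The residuals of GMRES for $\mathbf M^{-1}\mathbf B\mathbf u=\mathbf M^{-1}\mathbf F$, run in the $\mathcal A$-inner product or in the Euclidean inner product, satisfy respectively*
$$
\|\mathbf r_j\|_{\mathcal A}\le e^{-j\gamma k\delta}\|\mathbf r_0\|_{\mathcal A},\qquad|\mathbf r_j|\le C(kh)^{-1}e^{-j\gamma k\delta}|\mathbf r_0| .
$$

*Proof.* By Assumption 2.2 and (3.2), $\Theta^2\kappa C_{\rm loc}$ is bounded by a fixed power of $k$. This is $o(e^{\gamma k\delta})$, because $k\delta\ge(\log k)^{64}$. Theorem 2.6 gives $\lambda_{\max}^{1/2}\le e^{-3\gamma k\delta}$. So Proposition 3.2 yields $\Lambda_\mu\le e^{-\gamma k\delta}$ for large $k$.

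GMRES minimizes the norm of $Q(G_\mu)\mathbf r_0$ over all polynomials $Q$ of degree at most $j$ with $Q(0)=1$. The choice $Q(z)=(1-z)^j$ gives the first residual bound. The second follows in the same way, using $k^2h^d|\mathbf v|^2\lesssim\|v\|_{\mathcal A}^2\lesssim h^{d-2}|\mathbf v|^2$. ∎

The rate in Theorem 3.4 is smaller than every negative power of $k$. For a fixed tolerance, one iteration therefore suffices when $k$ is large enough. The coarse space may be taken of dimension at most $(1+\varepsilon)\sum_i\mathcal N_i+N$.

## 4 Sharpness of the threshold

### 4.1 Lower bounds

We consider a sequence of problems with $k\to\infty$, and one subdomain $\omega_i$ in each of them. In this section, constants may also depend on $\varepsilon$ and on the fixed quantities named in the statements.

**Assumption 4.1.** The domain $\omega_i^*$ is convex with diameter $H$, $kH\to\infty$, and $\operatorname{dist}(\omega_i^*,\partial\Omega)\ge3/k$. There are a fixed symmetric positive definite matrix $A_0$ and a fixed number $V_0>0$ such that
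$$
\kappa_i\,\epsilon_0\to0,\qquad\text{where }\epsilon_0=(kh)^p+\|A-A_0\|_{L^\infty}+\|V-V_0\|_{L^\infty}.
$$
The norms are taken over $\omega_i^*$ and the adjacent elements.

For example, suppose that $\kappa_i\lesssim kH$ and $kH(kh)^p\to0$. Then the condition on $\epsilon_0$ holds for constant coefficients. It also holds for $\alpha$-Hölder coefficients on subdomains shrinking to a point, if $kH^{1+\alpha}\to0$.

For a convex body $\mathcal K$, let $\mathcal N(\mathcal K)$ be the quantity (1.1) with $\Gamma=\partial\mathcal K$ and coefficients $A_0,V_0$. With $J=V_0A_0^{-1/2}$, a change of variables gives $\mathcal N(\mathcal K)=c_dk^{d-1}|\partial(J\mathcal K)|$.

The next lemma is a form of the Szegő-type theorem in [4]. We include the short proof. Let $\mathbb S$ be the unit sphere in $\mathbb R^d$.

**Lemma 4.2.** *Let $\mathcal K'$ be a convex body, and define $\mathcal F_\varkappa:L^2(\mathbb S)\to L^2(\mathcal K')$ by $\mathcal F_\varkappa f(y)=\int_{\mathbb S}f(\theta)e^{\mathrm i\varkappa\theta\cdot y}d\theta$. For every $\varepsilon>0$ there is $c>0$ such that, for large $\varkappa$, at least $(1-\varepsilon)c_d\varkappa^{d-1}|\partial\mathcal K'|$ singular values of $\mathcal F_\varkappa$ are at least $c\varkappa^{(1-d)/2}$.*

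*Proof.* Take a smooth $\varphi$ with $0\le\varphi\le1$ that is positive exactly on the interior of $\mathcal K'$. Put $\mathcal T=(\varkappa/2\pi)^{d-1}\mathcal F_\varkappa^*\varphi\mathcal F_\varkappa\ge0$. Its kernel is $(\varkappa/2\pi)^{d-1}\hat\varphi(\varkappa(\theta-\theta'))$, where $\hat\varphi$ is the Fourier transform. By Schur's test, $\mathcal T$ is bounded uniformly in $\varkappa$.

Write $\operatorname{tr}\mathcal T^l$ as an integral over $\theta_1,\dots,\theta_l$. Since $\hat\varphi$ decays rapidly, the region where some $|\theta_j-\theta_1|>1$ is negligible. Elsewhere, substitute $\theta_j=(1-|y_j|^2/\varkappa^2)^{1/2}\theta_1+y_j/\varkappa$ with $y_j\in\theta_1^\perp$. With $y_1=y_{l+1}=0$, dominated convergence gives
$$
\Big(\frac{2\pi}\varkappa\Big)^{d-1}\operatorname{tr}\mathcal T^l\to\int_{\mathbb S}\int_{(\theta^\perp)^{l-1}}\prod_{j=1}^l\hat\varphi(y_j-y_{j+1})\,\frac{dy_2\cdots dy_l\,d\theta}{(2\pi)^{(l-1)(d-1)}}=\int_{\mathbb S}\int_{\theta^\perp}(X\varphi)^l .
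$$
Here $X\varphi(\theta,z)=\int\varphi(z+t\theta)\,dt$, and the last equality is the Fourier slice theorem.

By the Weierstrass approximation theorem, the limit persists when $t^l$ is replaced by any continuous function of $t$ that vanishes near $0$. Therefore
$$
\liminf_{\varkappa\to\infty}\ (2\pi/\varkappa)^{d-1}\,\#\{\text{eigenvalues of }\mathcal T\text{ that are}\ge c\}\ \ge\ |\{X\varphi\ge2c\}| .
$$
As $c\to0$, the right-hand side tends to the measure of the set of oriented lines that meet $\mathcal K'$. By Cauchy's formula, this measure is $|\mathbb B^{d-1}||\partial\mathcal K'|$. Since $\varphi\le1$, the claim follows. ∎

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $\mathcal K=x_0+H\hat{\mathcal K}\subset\omega_i^*$, where $\hat{\mathcal K}$ is a fixed convex body. For every $\varepsilon\in(0,1)$, the following statements hold for large $k$, with $c>0$ independent of $k$.*

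*(i) Suppose that $\chi_i\ge c_0$ on all elements meeting $\mathcal K$, for a fixed $c_0>0$. Then $\lambda_{i,n}\ge c$ for all $n\le(1-\varepsilon)\mathcal N(\mathcal K)$.*

*(ii) Suppose that $\chi_i=1$ on all elements meeting $\mathcal K$. Let $\tilde S=\sum_jP_j\tilde S_j$ with arbitrary subspaces $\tilde S_j\subset U_h(\omega_j^*)$, where $\dim\tilde S_i\le(1-\varepsilon)\mathcal N(\mathcal K)$. Then there is $v\in U_h\setminus\{0\}$ with*
$$
\inf_{s\in\tilde S}\|v-\mathcal Pv-s\|_{\mathcal A}\ge c\,(kH)^{1/2}\|v\|_{\mathcal A}.
$$
*In particular, one RAS step followed by any coarse correction in $\tilde S$ has an error propagation operator of norm at least $c(kH)^{1/2}$.*

*Proof. Step 1: discrete solutions and errors that generate them.* Let $\zeta$ be a cutoff that equals one within distance $1/k$ of $\partial\omega_i^*$, vanishes beyond distance $2/k$, and has $|\nabla\zeta|\le k$. For a smooth function $u$ put
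$$
\phi(u)=(I-\pi_i)I_hu\in\mathcal H(\omega_i^*),\qquad v(u)=I_h(\zeta u).
$$
The function $y=I_hu-v(u)$ vanishes on all elements touching $\partial\omega_i^*$. So $\mathcal B(y,E_iw)=\mathcal B_i(y,w)$ for all $w$, which means $\pi_iy=y$ on $\omega_i^*$. Hence
$$
(I-\pi_i)v(u)=\phi(u).
\tag{4.1}
$$

*Step 2: plane waves.* The function $e_\theta=\exp(\mathrm ik\theta\cdot J(x-x_0))$, $\theta\in\mathbb S$, solves the Helmholtz equation with coefficients $A_0,V_0$. We claim that
$$
\|\phi(e_\theta)-e_\theta\|_{\mathcal A,\omega_i^*}\lesssim\kappa_i\epsilon_0\,kH^{d/2},\qquad
\|\phi(e_\theta)\|_{\mathcal A,\omega_i^*}\lesssim kH^{d/2},\qquad
\|v(e_\theta)\|_{\mathcal A}\lesssim(kH)^{-1/2}kH^{d/2}.
\tag{4.2}
$$

The interpolation error for $e_\theta$ and the equation it solves give
$$
|\mathcal B(I_he_\theta,E_iw)|\lesssim\epsilon_0k\sum_K|K|^{1/2}\|E_iw\|_{\mathcal A,K}.
$$
The elements in $\omega_i^*$ contribute at most $C\epsilon_0kH^{d/2}\|w\|_{\mathcal A,\omega_i^*}$. The adjacent elements have total volume $\lesssim hH^{d-1}$. On their union, the energy norm of $E_iw$ is
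$$
\lesssim h^{-1/2}\|w\|_{L^2(\partial\omega_i^*)}\lesssim(kh)^{-1/2}\|w\|_{\mathcal A,\omega_i^*}.
$$
The trace constant here is uniform, since $\omega_i^*$ is convex and contains $\mathcal K$. As $kH\ge1$, these elements contribute no more than the others. Thus $\|\pi_iI_he_\theta\|_{\mathcal A,\omega_i^*}\lesssim\kappa_i\epsilon_0kH^{d/2}$, which gives the first two bounds in (4.2). The third holds because $v(e_\theta)$ is supported in a set of volume $\lesssim H^{d-1}/k$.

*Step 3: superpositions.* For $f\in L^2(\mathbb S)$ let $u_f=\int_{\mathbb S}f(\theta)e_\theta\,d\theta$, and put $\varsigma^2=k^2H^d(kH)^{1-d}$. Apply Lemma 4.2 with $\mathcal K'=J\hat{\mathcal K}$ and $\varkappa=kH$. It gives a space of dimension at least $(1-\varepsilon/2)\mathcal N(\mathcal K)$ on which $k\|u_f\|_{L^2(\mathcal K)}\gtrsim\varsigma\|f\|$.

Let $\mathcal X$ be one of the three linear maps in (4.2), with $\|\mathcal Xe_\theta\|\le b\,kH^{d/2}$. The squared Hilbert–Schmidt norm of $f\mapsto\mathcal Xu_f$ is
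$$
\int_{\mathbb S}\|\mathcal Xe_\theta\|^2d\theta\lesssim b^2\varsigma^2\mathcal N(\mathcal K).
$$
Hence $\|\mathcal Xu_f\|\lesssim b\,\varsigma\|f\|$ on a subspace of codimension at most $\varepsilon\mathcal N(\mathcal K)/8$.

Intersect these four subspaces and use $\kappa_i\epsilon_0\to0$. We obtain a space $Y$ with $\dim Y>(1-\varepsilon)\mathcal N(\mathcal K)$ on which
$$
k\|\phi(u_f)\|_{L^2(\mathcal K)}\gtrsim\varsigma\|f\|,\qquad\|\phi(u_f)\|_{\mathcal A,\omega_i^*}\lesssim\varsigma\|f\|,\qquad\|v(u_f)\|_{\mathcal A}\lesssim(kH)^{-1/2}\varsigma\|f\| .
\tag{4.3}
$$

*Step 4: conclusion.* In case (i), comparing nodal values gives $\|P_i\phi\|_{\mathcal A}\gtrsim k\|\phi\|_{L^2(\mathcal K)}$ for all $\phi\in U_h(\omega_i^*)$. The claim follows from (4.3) and the max-min principle.

In case (ii), choose $f\in Y\setminus\{0\}$ such that $\phi(u_f)$ is orthogonal to $\tilde S_i$ in $L^2(\mathcal K)$. Put $v=v(u_f)$. By (3.1) and (4.1), $v-\mathcal Pv=\phi(u_f)$ on $\mathcal K$. Every $s\in\tilde S$ coincides on $\mathcal K$ with an element of $\tilde S_i$. Therefore
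$$
\|v-\mathcal Pv-s\|_{\mathcal A}\gtrsim k\|\phi(u_f)\|_{L^2(\mathcal K)}\gtrsim(kH)^{1/2}\|v\|_{\mathcal A}. \qquad ∎
$$

For a box subdomain, $\mathcal K$ can be taken to be essentially its non-overlapped part. The sufficient number in Theorem 3.4 and the necessary number in Theorem 4.3(ii) then agree up to a factor that tends to one with $\varepsilon$ and with the relative widths of the overlap and the ring. For the eigenvalue count, the agreement is exact at any fixed overlap.

**Corollary 4.4 (Weyl law).** *Let Assumptions 2.2 and 4.1 hold, with $kh\le(\log k)^{-q}$ and $kH\ge(\log k)^{q+1}$. Let $A$ and $V$ be uniformly $\alpha$-Hölder on $\omega_i^*$. Suppose that*
$$
\omega_i=x_0+H\hat\omega,\qquad\omega_i^*=x_0+H\hat\omega^*,\qquad\chi_i(x)=\hat\chi((x-x_0)/H),
$$
*with fixed open convex polytopes $\hat\omega\Subset\hat\omega^*$ and a fixed Lipschitz function $\hat\chi$ that is positive in $\hat\omega$. If the tolerance satisfies $\rho\to0$ and $\log(1/\rho)=o(kH)$, then*
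$$
\#\{n:\lambda_{i,n}>\rho^2\}=(1+o(1))\,\mathcal N(\omega_i).
$$

*Proof.* For the upper bound, take $\ell_i$ as in the example after Assumption 2.3, with $\delta_i=\varepsilon'H$ for a small fixed $\varepsilon'$. Assumptions 2.3 and 2.4 then hold for this subdomain when $k$ is large, and Theorem 2.6 applies. Moreover, $\mathcal N_i/\mathcal N(\omega_i)\to1$ when first $k\to\infty$ and then $\varepsilon'\to0$.

For the lower bound, apply Theorem 4.3(i) to slightly shrunken copies of $\omega_i$. ∎

### 4.2 Comparison with reported experiments

We have not run new computations, but Definition 2.5 can be compared with the data in [20, Section 4.1]. Those data are for the Galerkin coarse solve, at wavenumbers far below the range of our proofs, so the comparison is only an illustration. Neglecting overlap, an interior square of side $H$ has Weyl number $4kH/\pi$.

For $k=100$ and $8\times8$ subdomains, this number is about $15.9$. The reported iteration counts with $10$, $15$ and $20$ local eigenfunctions are $65$, $13$ and $5$. For $16\times16$ subdomains it is about $8.0$, and the counts are $9$, $4$ and $3$.

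For $k=800$ and $29\times29$ subdomains, the Weyl numbers sum to about $28\,500$. The coarse space reported with oversampling and $\rho=2k^{-1/2}$ has dimension $34\,779$ and gives convergence in four iterations.

## 5 Conclusions

We have extended the convergence theory of the MS-GFEM based RAS preconditioner, with a stabilized coarse solve, to subdomains that are many wavelengths wide. Under Assumptions 2.2–2.4 and for large $k$, any fixed relative excess over the Weyl numbers gives a convergence rate that is exponentially small in $k\delta$. The leading constant is sharp on interior convex subdomains with nearly constant coefficients and a sufficiently fine mesh.

Some questions remain open. For the unmodified Galerkin coarse solve, our rate depends on a stability bound that we have not proved. For coefficients that are only measurable in the ring, our count has an additional factor $\log^2k$. The lower bound concerns the contraction factor of one step and the eigenvalue count, not the number of GMRES iterations. Finally, in strongly varying media some waves may be turned back before they reach a subdomain, and fewer eigenfunctions may then be enough.
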